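# Conditional Lower Bounds on the Response Time of Distributed Reachability Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan, Wang and Wu showed that a reachability query on a fragmented graph can be answered with one visit to each site and $O(|F_m||V_f|)$ local time, where $F_m$ is the largest fragment and $V_f$ is the set of nodes entered by cross edges. A single machine needs only linear time. This paper asks whether the factor $|V_f|$ can be lowered to $|V_f|^{1-\varepsilon}$, by better local evaluation or by more visits. Assuming the *$k$-cycle hypothesis*, we show that (1) this is impossible with one visit, if the coordinator runs in time polynomial in $|V_f|$; and (2) for *boundary-determined* algorithms it remains impossible with $o(\sqrt{\log|V_f|})$ visits, even on two sites. Such algorithms may compute in any way, but their messages depend on the interior of a fragment only through its size and the distances between its boundary nodes. If sites access their fragments only by graph searches, the corresponding bound on the number of searches is *unconditional*. In contrast, polynomially many visits do give a polynomial saving. For one-visit regular reachability with expression $R$ and a polynomial coordinator, we show that local time $O(|F_m||V_f||R|^2)$ is essentially optimal for combinatorial algorithms, under the combinatorial 4-clique hypothesis.

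## 1. INTRODUCTION

When a graph is spread over several sites, a query is judged by how often it visits each site, how much data it ships, and how long it takes. Fan, Wang and Wu [13] bounded all three costs for reachability by *partial evaluation*. Each site works out which of its entry nodes reach which of its exit nodes, and a coordinator combines the results. This takes one visit, $O(|V_f|^2)$ traffic and $O(|F_m||V_f|)$ time per site.

On two sites, this time exceeds that of a centralized search by a factor of $|V_f|$. Plain message passing avoids the factor, but may need about $|V_f|$ visits. One would hope that a handful of visits gives most of the saving.

**Example 1:** A data center $DC_1$ stores a large graph with entries $s_1,\dots,s_d$ and exits $t_1,\dots,t_d$. A second center $DC_2$ connects the source of the query to one $s_i$, and one $t_j$ to its target. If visited once, $DC_1$ must prepare for every pair $(i,j)$. If visited twice, it can wait until $DC_2$ names the pair, and then run a single search.

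Harder instances for two visits are not obvious. Pointer chasing does not provide them: if each entry reaches exactly one exit, a single backward sweep finds all the pointers. Nor can a hard problem be encoded in the *answer* to the query, since that answer is computable in linear time. □

We show that a few visits nevertheless do not help a broad class of algorithms. Our reduction ignores the answer to the query. It runs the algorithm on two graphs, one of which contains a hard instance, and checks whether the *messages* differ.

**Contributions.** We prove the following.

(1) A one-visit algorithm with a polynomial coordinator cannot lower the factor $|V_f|$ polynomially, unless the $k$-cycle hypothesis fails (Section 3). In this sense the time bounds of Theorems 1 and 2 of [13] are optimal, and the one stated in its Theorem 3 is unattainable.

(2) Our main result extends this bound to $o(\sqrt{\log|V_f|})$ visits, for boundary-determined algorithms (Section 4). It needs only two sites and makes no separate assumption on traffic. For search-based algorithms we bound the number of searches without any hypothesis.

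(3) For one-visit regular reachability with a polynomial coordinator, local time $O(|F_m||V_f||R|^2)$ suffices. No combinatorial algorithm lowers the factor $|V_f||R|^2$ polynomially, under the combinatorial 4-clique hypothesis (Section 5).

(4) Some limit on visits is needed in (2). A known sampling technique gives a boundary-determined algorithm with $|V_f|^{\delta}$ visits and factor $|V_f|^{1-\delta}\log|V_f|$ (Section 6).

**Related Work.** Three lines of work are relevant.

<u>Distributed query evaluation</u>. Besides [13], Suciu [18] bounded visits and traffic for regular path queries, and Fan et al. [14] proved impossibility results for graph simulation. We know of no earlier lower bound on local time for reachability that is superlinear when fragments are much larger than $|V_f|^2$.

<u>Fine-grained complexity</u>. The $k$-cycle hypothesis is from Ancona et al. [4]; see also [17]. Centralized lower bounds are known for multi-pair distances [11] and regular path queries [9], and Sections 3 and 5 use reductions of that familiar kind. The APSP and 3SUM hypotheses were recently refuted [2]. We know of no refutation of the hypotheses used here, and our reductions hold regardless.

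<u>Streaming and communication</u>. The closest work is that of Chen et al. [10], following Assadi and Raz [5]. They show that reachability on $n$ nodes needs $n^{2-o(1)}$ space in $o(\sqrt{\log n})$ passes. Bounds of that type count bits, and so give nothing superlinear once $|F_m|\ge|V_f|^2$. We borrow their recursive *permutation hiding* (see also [6]), with sphere sets in the style of Behrend [7]. Our two-site induction follows alternating extraction [12], and Lemma 6 is a variant of the hidden hypermatching bounds [15, 20]. Two ingredients are new: (a) hiding graphs that tolerate dense redundant connections, so that an arbitrary layered graph can be inserted unnoticed; and (b) the conversion of the sensitivity of messages into a lower bound on time.

## 2. DISTRIBUTED GRAPHS AND ALGORITHMS

We fix the model (Section 2.1) and the problem that we reduce from (Section 2.2). Logarithms are to base 2.

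### 2.1 Distributed Evaluation

**Distributed graphs.** Following [13], the nodes of a directed, node-labeled graph are partitioned among sites. A *cross edge* joins nodes at different sites. Its head is an *in-node* of the head's site and a *virtual node* of the tail's site. The *fragment* $F_i$ consists of the nodes at site $S_i$, their outgoing edges, and its virtual nodes. The *boundary* of $F_i$ consists of those of its nodes that are ends of cross edges or occur in the query. We assume that $|V_f|\ge2$ and that there are $O(|V_f|)$ sites.

| symbols | notations |
|---|---|
| $V_f$ | the heads of all cross edges |
| $G_f$ | the graph of cross edges |
| $F_m$ | the largest fragment, counting nodes and edges |

**Table 1: Notations**

**Queries.** A *reachability* query asks whether $s$ reaches $t$. A *bounded* query also limits the length of the path. A *regular* query requires the labels of the inner nodes of the path to match an expression $R$. Both contain reachability as a special case.

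**Algorithms.** A coordinator knows the query and $G_f$. In each *round* it sends every site a message, and every site replies. An algorithm makes $r$ *visits* if it has $r$ rounds. On two sites, any schedule that contacts each site $r$ times fits in $2r$ rounds. Sites keep their state, all parties share a random string, and the coordinator must answer correctly with probability at least $2/3$. The *transcript* is the list of all replies.

Time is worst-case time on a word RAM, summed over rounds. It includes building any index. An algorithm has *exponent* $\alpha\in[0,1]$ if, for some constant $c$, every party takes time
$$O(|F_m||V_f|^{\alpha}+|V_f|^c).$$
The response time is at least the time of any one party. An algorithm has a *polynomial coordinator* if the coordinator's time is polynomial in $|V_f|$ and the size of the query. Algorithms disReach and disDist of [13] have exponent 1 and a polynomial coordinator.

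**Boundary-determined algorithms.** The *profile* of a fragment consists of its incident cross edges, its numbers of nodes and edges, and the distances within it between boundary nodes. An algorithm is *boundary-determined* if, for each random string, every reply of a site is a function of its profile and the messages it has received.

This restricts what a site reveals, and leaves free how it computes. The class contains disReach and disDist, with their equations listed in a fixed order. It also contains traversal by message passing, in which sites report newly reached virtual nodes.

A *search* takes values $\phi(u)\in\mathbb N\cup\{\infty\}$ on the boundary of a fragment. It returns $\min_u(\phi(u)+\mathsf{dist}(u,v))$ for each boundary node $v$, with distances taken in the fragment or in its reverse. An algorithm is *search-based* if sites know their size and cross edges, and otherwise access their fragments only by searches. Such algorithms are boundary-determined.

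### 2.2 Pair Detection

An instance of *pair detection* is a graph $H$ of size $m$ with layers $0,\dots,\lambda$, in which each edge goes from a layer to the next. It has distinct nodes $s_1,\dots,s_d$ in layer $0$ and $t_1,\dots,t_d$ in layer $\lambda$. Pair $i$ is *connected* if $s_i$ reaches $t_i$. The question is whether some pair is connected.

Pair detection has *exponent* $\alpha$ if there is a constant $c\ge1$ such that, for each fixed $\lambda$, it is solvable with bounded error in $O(md^\alpha+d^c)$ time.

The *$k$-cycle hypothesis* [4] states that for every $\delta>0$ there is a $k$ such that no randomized $O(m^{2-\delta})$-time algorithm detects cycles of length $k$ in directed graphs with $m$ edges.

**Lemma 1:** *If pair detection has an exponent $\alpha<1$, then the $k$-cycle hypothesis is false.* □

*Proof.* We use color coding [3]. Color the nodes randomly with $\mathbb Z_k$, and keep the edges that go from a color $i$ to $i+1$. Split each node of color $0$ into a source with its outgoing edges and a sink with its incoming edges. A connected pair gives a $k$-cycle, and a given $k$-cycle yields a connected pair with probability at least $k^{-k}$.

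Test the $O(m)$ pairs in groups of $d=\lfloor m^{1/c}\rfloor$, repeating each test $O(\log m)$ times. This takes $O(m^{2-(1-\alpha)/c}\log m)$ time, and the exponent does not depend on $k$. □

## 3. DISTRIBUTED REACHABILITY WITH ONE VISIT

We begin with the setting of [13]. Here the content of the messages is unrestricted.

**Theorem 2:** *Suppose that reachability on two sites has a one-visit algorithm with exponent $\alpha$ and a polynomial coordinator. Then the reachability matrix from $d$ given nodes to $d$ given nodes, in any graph of size $m$, is computable with bounded error in $O(md^\alpha\log d)+d^{O(1)}$ time. Hence $\alpha=1$ under the $k$-cycle hypothesis.* □

The proof makes Example 1 precise.

**Construction.** One site stores the given graph, with its nodes $s_1,\dots,s_d$ and $t_1,\dots,t_d$. The other stores $s$, $t$, and nodes $e_i,f_i$ for $i\in[1,d]$. The cross edges are $e_i\to s_i$ and $t_i\to f_i$, so $|V_f|=2d$. In *version* $(i,j)$ the small site also has the edges $s\to e_i$ and $f_j\to t$. In that version, $s$ reaches $t$ iff $s_i$ reaches $t_j$.

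**Correctness.** All versions have the same query and the same $G_f$. For a fixed random string, the large site therefore gives the same reply in all of them. Compute this reply once, and run the small site and the coordinator on each of the $d^2$ versions. Majority votes over $O(\log d)$ random strings give the whole matrix.

**Complexity.** The small site behaves as it would if the large fragment had only its boundary nodes. So it takes $d^{O(1)}$ time, as does the coordinator. The large site is run $O(\log d)$ times. Lemma 1 now gives the last claim of Theorem 2.

**Remark.** Theorem 3 of [13] is argued with $O(|F_m||R|^2)$ local time and a polynomial coordinator. Taking $R=a^*$ would give exponent 0, and so refute the $k$-cycle hypothesis. That analysis charges constant time for the disjunction of two formulas, although each may contain about $|R||V_f|$ variables. Section 5 gives a bound that can be met.

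## 4. DISTRIBUTED REACHABILITY WITH FEW VISITS

A second visit makes the instances of Section 3 easy. Our main result shows that other instances stay hard.

**Theorem 3:** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $\mathcal A$ be a boundary-determined algorithm for reachability on two sites that makes at most $\gamma\sqrt{\log|V_f|}$ visits whenever $|V_f|$ is large.*

*(a) If $\mathcal A$ has exponent $\alpha$, then pair detection has exponent $\alpha+\varepsilon$. Hence $\alpha\ge1-\varepsilon$ under the $k$-cycle hypothesis.*

*(b) If $\mathcal A$ is search-based, then for infinitely many values of $|V_f|$ it performs at least $|V_f|^{1-\varepsilon}$ searches in the worst case.* □

We first build graphs from random tables (Section 4.1). We then show that the transcript must be sensitive to many table entries (Section 4.2), and use this sensitivity to detect pairs (Section 4.3).

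### 4.1 Hard Graphs

**Parameters.** Fix $\lambda$ and a large power of two $d$, and put $L=\log d$. Let $1\le r\le c_0\sqrt L$, for a small absolute constant $c_0$. Set
$$h=r+1,\qquad D=\lceil\sqrt L\rceil,\qquad K=8L,\qquad w_h=d.$$
For $\ell=h,\dots,1$, let $q_\ell$ be the least power of two with $q_\ell^{D-2}\ge32Dw_\ell$. Let $\Gamma_\ell=\mathbb Z_{4q_\ell}^D$ and $w_{\ell-1}=|\Gamma_\ell|$. As long as $w_\ell\le d^2$,
$$\log w_{\ell-1}\le3D+\tfrac{D}{D-2}\log(32Dw_\ell)=\log w_\ell+O(\sqrt L).$$
Thus $d\le w_\ell\le d\,2^{O(r\sqrt L)}\le d^2$ for all $\ell$, if $c_0$ is small.

Inner products of vectors in $\{0,\dots,q_\ell-1\}^D$ take at most $Dq_\ell^2$ values. By pigeonhole, we can fix in this cube:

- a set $A_\ell$ of $d$ *directions*, all of the same Euclidean norm; and
- for each $a\in A_\ell$, a set $W_a$ of $32w_\ell$ vectors, all with the same inner product with $a$.

We drop the subscript $\ell$ when it is clear.

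**Boxes.** A *link* is a path of $\lambda+2$ edges through fresh nodes. A *box* of level $\ell$ has nodes $\mathsf{in}(x,b)$ and $\mathsf{out}(x,b)$ for $x\in\Gamma$ and $b\in\{0,1\}$. It is specified by a *table* $T\in\{0,1\}^{\Gamma\times A}$. For all $z\in\Gamma$, $a,a'\in A$ and bits $b,b'$, it has a link
$$\mathsf{in}(z-a,b)\to\mathsf{out}(z+a',b')\qquad\text{if } a\ne a'\ \text{ or }\ b\oplus b'=T[z,a].$$
The links with $a\ne a'$ are *filler*. They carry no information, and will conceal the graph $H$. To *open* the entry $(z,a)$ is to add the two missing links with this $z$ and $a'=a$.

A random *key* $(a,z_1,\dots,z_w)$ for a box is drawn as follows. Choose $a\in A$ and $u\in\Gamma$ uniformly. Choose a uniform sequence $x_1,\dots,x_w$ of distinct elements of $W_a$, and put $z_i=u+x_i$.

**Lemma 4:** *For every key, $\mathsf{in}(z_i-a,b)$ reaches $\mathsf{out}(z_j+a,b')$ iff $i=j$ and $b'=b\oplus T[z_i,a]$.* □

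*Proof.* Suppose that a link between these nodes arises from $z$ and directions $a_1,a_2$. Then $a_1+a_2\equiv x_j-x_i+2a \pmod{4q}$. The two sides differ by less than $4q$ in each coordinate, so they are equal over the integers. Taking inner products with $a$ gives $\langle a_1+a_2,a\rangle=2\|a\|^2$. As all three norms agree, $\|a_1-a\|^2+\|a_2-a\|^2=0$. Hence $a_1=a_2=a$ and $z=z_i=z_j$. The claim now follows from the definition of a box. □

**Routers.** A *router* of level $\ell$ has inputs and outputs indexed by $[1,w_\ell]\times\{0,1\}$. It *realizes* a permutation $\pi$ if each input $x$ reaches output $\pi(x)$ and no other output. A router of level 0 is a perfect matching.

For $\sigma\in\{0,1\}^w$, let $\mathsf{sw}(\sigma)$ map $(i,b)$ to $(i,b\oplus\sigma_i)$. We use the Beneš network [8, 21]. For $w$ a power of two and $B=2\log(2w)-1$, there are fixed permutations $\rho_0,\dots,\rho_B$ such that every permutation equals
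$$\rho_B\circ\mathsf{sw}(\sigma^B)\circ\rho_{B-1}\circ\dots\circ\mathsf{sw}(\sigma^1)\circ\rho_0$$
for some vectors $\sigma^1,\dots,\sigma^B$, computable in $O(w\log w)$ time.

A router of level $\ell\ge1$ is built as follows.

(1) It is a series of $B$ *stages*, wired according to $\rho_0,\dots,\rho_B$.

(2) A stage is a series of $K$ *units*.

(3) A unit is a router of level $\ell-1$, a box of level $\ell$, and another router of level $\ell-1$. They are joined in series by edges, identifying $[1,w_{\ell-1}]$ with $\Gamma_\ell$. Only the outer inputs and outputs $(i,b)$ with $i\le w_\ell$ are connected to anything outside the unit.

A *setting* of a stage is a key for each of its $K$ boxes, together with a *mask* $\mu\in\{0,1\}^{w_\ell}$. It prescribes permutations for the routers in its units. In a unit with key $(a,z_1,\dots,z_w)$, the first router must send $(i,b)$ to $(z_i-a,b)$. The second must send $(z_i+a,b)$ to $(i,b)$, or to $(i,b\oplus\mu_i)$ in the last unit. These maps are completed to permutations by a fixed rule.

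Suppose that the routers realize the prescribed permutations. By Lemma 4, the stage then realizes $\mathsf{sw}(\mu\oplus\mathsf{pad})$. Here $\mathsf{pad}_i$ is the XOR of the entries $T[z_i,a]$ of the $K$ boxes, each with its own table and key.

**The graph.** Take one router of level $h$, and let $s$ and $t$ be its input and output $(1,0)$. Write $X_\ell$ for all tables of level $\ell$, and $v_\ell$ for the settings of all stages of level $\ell$. Let $v_{h+1}$ be a bit. It prescribes the identity for the top router if it is 1, and $\mathsf{sw}(1,\dots,1)$ otherwise.

Each $v_{\ell+1}$ prescribes permutations for the routers of level $\ell$, and so a Beneš vector for each of their stages. Call the list of these vectors $\sigma(v_{\ell+1})$. To *encode* $v_{\ell+1}$, draw independent keys $\kappa_\ell$ for all boxes of level $\ell$, and put
$$v_\ell=\big(\kappa_\ell,\ \sigma(v_{\ell+1})\oplus\mathsf{pad}(X_\ell,\kappa_\ell)\big).\tag{1}$$
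The matchings of level 0 are those prescribed by $v_1$. So the graph is determined by $v_1$ and the tables.

For $1\le\ell\le h+1$, define a distribution $\mathcal D_\ell(v)$: draw all tables uniformly, set $v_\ell=v$, and encode repeatedly down to $v_1$. Write $\mathcal D_\ell$ for $\mathcal D_\ell(v)$ with one fixed default value $v$. Two facts will be used.

- Under $\mathcal D_{h+1}(v)$, every router realizes its prescribed permutation, by induction on the level. So $s$ reaches $t$ iff $v=1$.
- Under $\mathcal D_\ell$ with $\ell\le h$, the tables $X_\ell$ are independent of $v_1$ and the other tables.

**Fragmentation.** Site $S_0$ stores the boxes of even level, and $S_1$ stores everything else. We write $S_\ell$ for $S_{\ell\bmod2}$, the site that holds $X_\ell$. The graph $G_f$ is always the same.

The total number of stages is $J=L^{O(r)}$. The number of nodes not interior to a link is $n=d\,2^{O(r\sqrt L)}$, and $d\le|V_f|\le n\le d^2$ if $c_0$ is small. The graph has size $O(n^3)$ and can be sampled in that time. We add isolated edges and nodes to each fragment, so that its numbers of nodes and edges take fixed values, chosen in Section 4.3.

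**Example 2:** Site $S_1$ can recover $v_2$ from $v_1$ and $X_1$. Once told $v_2$, site $S_0$ can recover $v_3$, using only one direction in each box. Continuing in this way answers the query in $h$ rounds. With one round fewer, some site has to report on its tables before it knows the directions. □

### 4.2 Sensitivity of Transcripts

**Lemma 5:** *Let $\mathcal A$ be boundary-determined and make at most $r$ visits on graphs with the above $G_f$. There is a level $\ell\in[1,h]$ such that, for $G$ drawn from $\mathcal D_\ell$, opening a uniformly random entry of level $\ell$ changes the transcript with probability at least $L^{-O(r)}$. Both runs use the same random string.* □

To prove this, we first show that an insensitive function of the tables says little about the pads. Below, *distance* between distributions means total variation distance, and $U$ is an independent uniform string.

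**Lemma 6:** *Let $X_\ell$ be uniform, and let $\kappa_\ell$ be independent random keys. Let $f$ be a function such that flipping a uniformly random entry of $X_\ell$ changes $f(X_\ell)$ with probability $\eta$. Then $(f(X_\ell),\kappa_\ell,\mathsf{pad}(X_\ell,\kappa_\ell))$ is within distance $J(32K\eta+1/d)$ of $(f(X_\ell),\kappa_\ell,U)$.* □

*Proof.* Consider one stage, and let $\eta'$ be the flip probability for a uniform entry of its boxes. We show that its pad is within $32K\eta'+1/d$ of uniform, given $f(X_\ell)$, all keys, and the tables of all other stages. The lemma follows by replacing the pads one stage at a time, since the values $\eta'$ average to $\eta$.

*(1) Columns.* Fix the choices $a,u$ in the key of each of the $K$ boxes. Call the $32w$ entries $(u+x,a)$, $x\in W_a$, the *column* of that box. Fix all entries of $X_\ell$ outside these columns. The remaining entries form a uniform vector $Y\in\{0,1\}^{32Kw}$. Given the value of $f$, it is uniform on a subset $C$. Put $\Delta=32Kw-\log|C|$.

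The edge-isoperimetric inequality [16] states that at least $|C|\Delta$ edges of the cube leave $C$. So $\mathbb E\Delta$ is at most the expected number of column entries whose flip changes $f$. All entries of a box are equally likely to lie in its column, independently of the tables. Hence $\mathbb E\Delta\le32Kw\eta'$, and $\Delta>w$ has probability at most $32K\eta'$. From now on assume $\Delta\le w$.

*(2) One bit of the pad.* Fix the positions $x_1,\dots,x_{i-1}$ in each key. The first $i-1$ bits of the pad divide $C$ into at most $2^w$ classes. For a class $C'$, let
$$\beta_i=\mathbb E_{Y\in C'}(-1)^{\mathsf{pad}_i}.$$
This depends on the $i$th position of each key. These $K$ positions are independent, and each is uniform on the at least $31w$ unused positions of its column. Averaging over them gives
$$\mathbb E\beta_i^2=\mathbb E_{Y,Y'\in C'}\prod_{j=1}^K\theta_j,$$
where $Y,Y'$ are independent, and $\theta_j$ is the mean of $(-1)^{Y_e\oplus Y'_e}$ over the unused positions $e$ of column $j$.

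If $Y'$ were uniform on the whole cube, Hoeffding's inequality would bound the probability that some $|\theta_j|$ exceeds $1/2$ by $2Ke^{-31w/8}$. Restricting $Y'$ to $C'$ multiplies this by at most $2^{32Kw}/|C'|$. Averaging over the classes, with weights $|C'|/|C|$, we get
$$\mathbb E\beta_i^2\le2^{-K}+2^w\,2^\Delta\,2Ke^{-31w/8}\le d^{-8}+2K\cdot12^{-w}\le2d^{-8}.$$

*(3) All bits.* Later positions are independent of $Y$ and do not affect the first $i$ bits. Replacing the bits one at a time, the distance of the pad from uniform is at most $\frac12\sum_{i\le w}\mathbb E|\beta_i|\le wd^{-4}\le1/d$. □

*Proof of Lemma 5.* Draw $G$ from $\mathcal D_\ell$, and flip a uniform entry of level $\ell$, keeping $v_1$ and all other entries. Let $\eta_\ell$ be the probability that the transcript changes, and put $\xi_\ell=J(32K\eta_\ell+1/d)$.

Fix the random string. The reply of a site in a round is then a function of $v_1$, its own tables, and the other site's replies in earlier rounds. Let $\mathsf{view}_\ell$ consist of:

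- $v_1,\dots,v_{\ell-1}$;
- the tables of $S_\ell$ of level below $\ell$; and
- the replies of $S_{\ell+1}$ in rounds up to $\ell-2$.

Given the tables $X_{\ge\ell}$, consider the largest distance, over $v$ and $v'$, between the distributions of $\mathsf{view}_\ell$ under $\mathcal D_\ell(v)$ and $\mathcal D_\ell(v')$. Let $\delta_\ell$ be its average over $X_{\ge\ell}$ and the random string. Then $\delta_1=0$, as $\mathsf{view}_1$ is empty. We claim that
$$\delta_{\ell+1}\le2\delta_\ell+2\xi_\ell\qquad(1\le\ell\le h).\tag{2}$$

To see this, fix $X_{>\ell}$ as well, and consider $\mathcal D_{\ell+1}(v)$. Let $Z$ consist of $v_1,\dots,v_{\ell-1}$, the replies of $S_\ell$ in rounds up to $\ell-1$, and those of $S_{\ell+1}$ in rounds up to $\ell-2$. The error bounds in the first two steps below hold for all $v$ at once.

*(1) Detaching the keys.* The variable $Z$ is a function of $\mathsf{view}_\ell$ and $X_{\ge\ell}$. Given $X_\ell$ and $v_\ell$, the lower levels are distributed as in $\mathcal D_\ell(v_\ell)$. Let $Z^0$ be drawn instead from $\mathcal D_\ell$, with the same $X_{\ge\ell}$ and independently of $\kappa_\ell$. Replacing $(v_\ell,Z)$ by $(v_\ell,Z^0)$ costs distance at most $\delta_\ell$ on average.

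*(2) Replacing the pads.* Fix the lower tables and keys used to draw $Z^0$. The whole transcript is then a function $f(X_\ell)$, and it determines $Z^0$. By Lemma 6 and (1), replacing $(v_\ell,Z^0)$ by $((\kappa_\ell,U),Z^0)$ costs distance at most $\xi_\ell$ on average. The resulting distribution does not depend on $v$.

*(3) Restoring the other site's tables.* To obtain $\mathsf{view}_{\ell+1}$ from $(v_\ell,Z)$, we only need to sample the lower tables of $S_{\ell+1}$. Given $v_1,\dots,v_\ell$, the variables $X_1,\dots,X_\ell$ are independent, each uniform subject to equation (1) for its level. Only the equation for $X_\ell$ involves $v$, and $X_\ell$ belongs to $S_\ell$.

The event that the replies in $Z$ take given values is the conjunction of a condition on the tables of $S_\ell$ and a condition on those of $S_{\ell+1}$. So, given $(v_\ell,Z)$, the lower tables of $S_{\ell+1}$ are uniform subject to their own equations and their own condition. This distribution does not depend on $v$, so sampling from it cannot increase distances. The triangle inequality now gives (2).

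Finally, $\mathsf{view}_{h+1}$ contains $v_1$, all tables of one site, and all $r=h-1$ replies of the other. It therefore determines the answer. Since $\mathcal A$ distinguishes $\mathcal D_{h+1}(0)$ from $\mathcal D_{h+1}(1)$,
$$1/3\le\delta_{h+1}\le2^{h+1}\max_\ell\xi_\ell.$$
As $2^{h+1}JK=L^{O(r)}=d^{o(1)}$, some $\eta_\ell$ is at least $L^{-O(r)}$.

It remains to pass from flipping to opening. Under $\mathcal D_\ell$, the graph $G$ and its flip at an entry $e$ have the same distribution. Opening $e$ in either gives the same profiles, and hence the same transcript. If the transcripts of $G$ and its flip differ, one of them differs from this common transcript. So opening changes the transcript with probability at least $\eta_\ell/2$. □

### 4.3 Detecting Pairs from Transcripts

Let $H$ be an instance of pair detection of size $m$. By adding isolated pairs, assume that $d$ is a large power of two. Put $r=\lfloor\gamma\sqrt{2L}\rfloor$, with $\gamma\le c_0/2$. Since $d\le|V_f|\le d^2$, algorithm $\mathcal A$ makes at most $r$ visits on our graphs. Give the fragments size $O(m+n^3)$, with enough padding to be exchanged for $H$ and $4d$ further edges. Figure 1 shows one trial of the reduction.

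> **Algorithm** detect
>
> 1. pick $\ell\in[1,h]$ uniformly, and draw $G$ from $\mathcal D_\ell$;
> 2. pick uniformly a box of level $\ell$, a point $z\in\Gamma_\ell$, and an ordering $a_1,\dots,a_d$ of $A_\ell$;
> 3. pick $g\in[1,L+1]$ uniformly, and put each $i\in[1,d]$ in a set $I$ independently with probability $2^{-g}$;
> 4. form $G'$ by adding $H$ to the fragment of that box, with edges $\mathsf{in}(z-a_i,b)\to s_i$ and $t_i\to\mathsf{out}(z+a_i,b)$ for $i\in I$ and $b\in\{0,1\}$;
> 5. remove padding from $G'$ to restore its numbers of nodes and edges;
> 6. run $\mathcal A$ on $G$ and on $G'$ with the same random string;
> 7. **return** true iff the transcripts differ.

**Figure 1: Algorithm detect**

**Correctness.** Every new route through $H$ goes from some $\mathsf{in}(z-a_i,b)$ to some $\mathsf{out}(z+a_j,b')$, and has $\lambda+2$ edges. If $i\ne j$, a filler link of the same length is already present. So if no pair in $I$ is connected, $G$ and $G'$ have the same profiles, and detect returns false.

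Now suppose that $p\ge1$ pairs are connected. With probability $1/(L+1)$ we have $2p\le2^g<4p$. In that case $I$ contains exactly one connected pair with probability
$$p\,2^{-g}(1-2^{-g})^{p-1}\ge1/8.$$
If this pair is $i$, then $G'$ has the profiles of $G$ with $(z,a_i)$ opened. That entry is uniform among the entries of level $\ell$, and independent of $G$. By Lemma 5, detect returns true with probability at least $L^{-O(r)}$. Thus $L^{O(r)}=d^{o(1)}$ trials decide the instance.

**Complexity.** A trial simulates three parties twice. If $\mathcal A$ has exponent $\alpha$, this takes $O((m+n^3)n^\alpha+n^c)$ time. Since $n=d^{1+O(\gamma)}$, a small enough $\gamma$ makes the total $O(md^{\alpha+\varepsilon}+d^{c'})$, with $c'$ independent of $\lambda$. Together with Lemma 1, this proves Theorem 3(a).

**Counting searches.** Fix $G$ and one forward search, and let $\psi(x)=\min_u(\phi(u)+\mathsf{dist}(u,x))$ for every node $x$ of the fragment. Opening $(z,a)$ can change $\psi$ only if, for some $b$ and $b'$,
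$$\psi(\mathsf{in}(z-a,b))+\lambda+2<\psi(\mathsf{out}(z+a,b')).$$
By the filler links, the right side is at most $\psi(\mathsf{in}(z-a',b''))+\lambda+2$ for all $a'\ne a$ and all $b''$. So $a$ must be the unique direction minimizing $\min_b\psi(\mathsf{in}(z-a,b))$. For each box and each $z$, at most one of the $d$ directions qualifies. Backward searches are symmetric.

If opening an entry changes the result of no search in the run on $G$, then the run is unchanged. A run with $Q$ searches is therefore affected by at most a fraction $Q/d$ of the entries of each level. By Lemma 5, some run has $Q\ge d\,L^{-O(r)}$. This is at least $|V_f|^{1-\varepsilon}$ for small $\gamma$, which completes the proof of Theorem 3.

## 5. DISTRIBUTED REGULAR REACHABILITY QUERIES

We return to one visit, and determine the dependence on $|R|$. The *combinatorial 4-clique hypothesis* (see [1]) states that no combinatorial algorithm detects a 4-clique in an $N$-node graph in $O(N^{4-\delta})$ time, for any $\delta>0$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication.

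**Theorem 7:** *(a) Regular reachability can be evaluated with one visit, a polynomial coordinator, $O(|V_f|^2|R|^2)$ traffic and $O(|F_m||V_f||R|^2)$ time per site.*

*(b) Under the combinatorial 4-clique hypothesis, for no $\varepsilon>0$ does a combinatorial one-visit algorithm with a polynomial coordinator take $O(|F_m|(|V_f||R|^2)^{1-\varepsilon})+(|V_f||R|)^{O(1)}$ time per site.* □

**Local evaluation.** Part (a) uses the standard product construction. Take an automaton for $R$ with $O(|R|)$ states and transitions, allowing empty transitions. Its product with $F_i$ has size $O(|F_i||R|)$. The site traverses the product from each of the $O(|V_f||R|)$ pairs of an in-node (or $s$) and a state. It reports which pairs of a virtual node (or $t$) and a state are reached. The coordinator traverses the union of these relations.

**Construction.** For (b), take a 4-partite graph with parts $X,P,Y,Z$ of $N$ nodes each. Choose $n$ and $g$ with $ng^2\le N$. Split $X$ into groups indexed by $[1,n]\times[1,g]$, and $P$ into groups indexed by $[1,g]$. For each pair of groups $X_0,P_0$, build the following large fragment. Nodes have label $\#$ unless stated otherwise.

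(1) Each $x\in X_0\cup Y\cup Z$ has two nodes $x$ and $x'$. For each neighbor $p\in P_0$ of $x$, a path leads from $x$ to $x'$ through one fresh node labeled $p$.

(2) Each $x=(u,i)\in X_0$ has a third node $x''$, and both $x$ and $x''$ are labeled $i$. There are edges $\mathsf{in}_u\to x$ and $x''\to\mathsf{out}_u$.

(3) For $x\in X_0$, $y\in Y$ and $z\in Z$, each of the edges $x'\to y$, $y'\to z$ and $z'\to x''$ is present if the two underlying nodes are adjacent.

The small site stores $s$, $t$ and nodes $e_u,f_u$ for $u\in[1,n]$. The cross edges are $e_u\to\mathsf{in}_u$ and $\mathsf{out}_u\to f_u$. In version $(u,i)$, it joins $s$ to $e_u$ and $f_u$ to $t$, each through one node labeled $i$. The expression is
$$R=E\,\Big(\bigcup_{p=1}^g p\#\#p\#\#p\Big)\,\#\,E,\qquad E=\bigcup_{i=1}^g i\#\#i.$$

**Correctness and complexity.** In version $(u,i)$, the two copies of $E$ force a matching path to use $x$ and $x''$ for $x=(u,i)$. The middle factor forces its nodes $x,y,z$ to have a common neighbor in $P_0$. So the query is true iff $x$ lies in a 4-clique that meets $P_0$.

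Here $|F_m|=O(N^2)$, $|V_f|=2n$ and $|R|=O(g)$. As in Section 3, one reply of the large site serves all versions, and each version costs $(ng)^{O(1)}$ further time. There are $O(N^2/(ng^2))$ pairs of groups, and each is repeated $O(\log N)$ times. Take $n$ and $g$ to be sufficiently small powers of $N$. An algorithm as in (b) then detects 4-cliques in $O(N^4(ng^2)^{-\varepsilon}\log N)$ time. This proves Theorem 7.

## 6. DISTRIBUTED REACHABILITY WITH MANY VISITS

Boundary-determined algorithms can be fast when they have enough visits. The following is a direct adaptation of the sampling technique of Ullman and Yannakakis [19].

**Theorem 8:** *Let $n=|V_f|$ and $1\le r\le n$. Reachability has a randomized boundary-determined algorithm with $r$ visits, a polynomial coordinator, and $O(|F_m|(n/r)\log n)+n^{O(1)}$ time per site.* □

**Algorithm.** The *pivots* are $s$ and $\lceil3(n/r)\ln n\rceil$ independent uniform samples from $V_f$. Each pivot starts its own traversal. In every round, a site continues each traversal from its newly reached in-nodes, skipping nodes already marked for that pivot. It reports, in sorted order, the newly reached virtual nodes, and $t$ if reached. The coordinator forwards these reports. After $r$ rounds, it returns true iff the reported facts form a chain from $s$ to $t$.

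**Correctness and complexity.** All reported facts are true. Suppose that $s$ reaches $t$, and list the heads of the cross edges on a simple path between them. With probability at least $1-n^{-2}$, every $r$ consecutive heads include a pivot. Each pivot on the path then reaches the next within $r$ rounds, and the last one reaches $t$. Each site scans each of its edges at most once per pivot, which proves Theorem 8.

## 7. CONCLUSION

Under the $k$-cycle hypothesis, the factor $|V_f|$ in the response time of [13] cannot be lowered polynomially with one visit and a polynomial coordinator. For boundary-determined algorithms the same holds with $o(\sqrt{\log|V_f|})$ visits, whereas polynomially many visits do lower it.

Two questions remain open. The first is whether Theorem 3 extends to $|V_f|^{o(1)}$ visits. The second is whether it holds for algorithms that are not boundary-determined but have traffic polynomial in $|V_f|$. Our proof does not cover them, because it needs equal profiles to give equal transcripts.
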